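# Caristi-like conditions under a relaxed triangle inequality: an exact criterion for the existence of minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower semicontinuous functions, bounded below, on complete spaces in which ρ(x,z) ≤ f(ρ(x,y), ρ(y,z)). The excess f(a,b) − a − b is assumed monotone, and f is subject to a condition comparing its two arguments. Consider a Caristi-like condition that bounds the length of a descent step by an arbitrary function of its initial and final levels. We find a necessary and sufficient criterion for such a condition to guarantee a minimum in all these spaces, and a distance estimate that is optimal up to a constant factor. For (q₁,q₂)-quasimetric spaces we obtain the sharp exponent and the sharp constant. The case q₁ = q₂ = 1 contains the theorem of Arutyunov and Zhukovskiy. For f(a,b) = a + b + ω(a+b), their condition remains sufficient, unchanged, exactly when ω(s)/s² is summable near zero.

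**Key words.** Caristi-like condition, existence of minima, f-quasimetric, metrization, Ekeland variational principle

**AMS subject classifications.** 58E30, 49J27, 54E35

## 1. Introduction

The theorems of Caristi [10] and Takahashi [25] turn the possibility of descending at a definite rate into an existence statement that needs no compactness. Arutyunov [2] added an estimate of the distance to a minimizer. Arutyunov and Zhukovskiy [5] then allowed the rate to degenerate near the minimal value. We recall their main result.

Let 𝒦 be the set of nondecreasing functions k: (0,+∞) → (0,+∞) for which 1/k is summable near zero. Put D_k(u) = ∫₀ᵘ dτ/k(τ).

**Theorem 1.1** (see [5, Theorem 2.2]). *Let (X,ρ) be a complete metric space, and let U: X → ℝ ∪ {+∞} be lower semicontinuous with U ≥ γ, γ ∈ ℝ. Let k ∈ 𝒦 and m ∈ ℝ ∪ {+∞}. Suppose that for every x ∈ dom U with γ < U(x) ≤ m there is x′ ≠ x such that*

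$$U(x')+k(U(x)-\gamma)\,\rho(x,x')\le U(x).\tag{1.1}$$

*Then for every x₀ ∈ dom U with U(x₀) ≤ m there is x̄ with U(x̄) = γ and ρ(x₀,x̄) ≤ D_k(U(x₀) − γ).*

Many natural distances satisfy only a relaxed triangle inequality

$$\rho(x,z)\le f(\rho(x,y),\rho(y,z)).\tag{1.2}$$

They are called *f-quasimetrics* [4], and *(q₁,q₂)-quasimetrics* [3] if f(a,b) = q₁a + q₂b with q₁, q₂ ≥ 1. Quasinorms give standard examples.

For these distances Theorem 1.1 fails, as does Caristi's theorem [13]. For instance, ρ(x,y) = |x−y|² is a complete (2,2)-quasimetric on ℝ. The function U(x) = e^{−x} satisfies (1.1) with γ = 0 and k ≡ 1, and has no minimum. So it is natural to ask which descent conditions do guarantee a minimum for a given f.

Partial answers are known. Sufficient conditions in (q₁,q₂)-quasimetric and quasimetric spaces are given in [21, 20, 11]. Suzuki [24] showed that, in a semimetric space, Caristi's theorem is equivalent to a completeness property for sequences with summable steps. One may also pass to an equivalent metric by Frink's chain construction [14]; see [4] and, for a recent application to fixed points, [17]. For symmetric (q,q)-quasimetrics, Paluszyński and Stempak [19] proved that ρ^p is bi-Lipschitz equivalent to a metric when (2q)^p = 2. Together with Theorem 1.1, this already gives existence in that case, with ρ^p in place of ρ. We know of no earlier exact answer for q₁, q₂ > 1 with q₁ ≠ q₂, or for a general class of nonlinear f.

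We give the exact answer for every f in the class ℱ of section 2. It depends on one integer function N(t): the least number of steps of length t for which (1.2) no longer bounds the distance between the ends of a chain by 1. Suppose descent steps from level u to level v have length at most Φ(u,v). Then a minimum is guaranteed in all complete f-quasimetric spaces if and only if

$$\sum_n \frac1{N(\Phi(t_n,t_{n+1}))}<\infty\quad\text{for every strictly decreasing sequence of positive numbers } t_n .$$

No regularity of Φ is required. The main new ingredient is an optimal metrization theorem (Theorem 2.3), which shows that chains with equal steps control all chains.

Section 2 contains the main result, Theorem 2.5, and section 3 proves the metrization theorem. Section 4 gives the explicit sharp form for (q₁,q₂)-quasimetrics, which contains Theorem 1.1 with its exact estimate. Section 5 determines when (1.1) and its nonlinear variants suffice. Section 6 derives variational principles.

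## 2. Caristi-like condition and existence of a minimum

An *f-quasimetric* on X is a function ρ: X × X → ℝ₊ that vanishes exactly on the diagonal and satisfies (1.2). Symmetry is not assumed.

A sequence {x_i} is *Cauchy* if sup_{j>i} ρ(x_i,x_j) → 0. It *converges* to x if ρ(x_i,x) → 0. Completeness and lower semicontinuity are understood sequentially in this sense. This is the convention of [11], applied to the conjugate distance. For symmetric ρ it is the usual one.

Unless stated otherwise, (X,ρ) is a complete f-quasimetric space, and U: X → ℝ ∪ {+∞} is proper, lower semicontinuous and bounded below by a given γ ∈ ℝ.

**Definition 2.1.** The class ℱ consists of the functions f: ℝ₊² → ℝ₊ such that

- (F0) f(0,0) = 0 and f is continuous at (0,0);
- (F1) f(a,b) − a − b is nondecreasing in each variable;
- (F2) for some positive integer L and all a, b ≥ 0, we have f(a,b) ≤ f(a+Lb, 0) and f(a,b) ≤ f(0, La+b).

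In particular, f is nondecreasing and f(a,b) ≥ a + b. Every Lipschitz function satisfying (F0) and (F1) belongs to ℱ, for example q₁a + q₂b. So does

$$f(a,b)=a+b+\omega(a+b),\qquad \omega:\mathbb R_+\to\mathbb R_+ \text{ nondecreasing},\quad \omega(0)=\omega(0+)=0.\tag{2.1}$$

Any nondecreasing g: ℝ₊² → ℝ₊ satisfying (F0) is majorized by the function (2.1) with ω(s) = g(s,s). Hence our sufficient conditions also apply to g-quasimetric spaces for all such g. Necessity is claimed only for f ∈ ℱ.

Fix f ∈ ℱ. Define F(a₁) = a₁ and

$$F(a_1,\dots,a_n)=\min_{0<j<n} f\big(F(a_1,\dots,a_j),\,F(a_{j+1},\dots,a_n)\big).$$

Equivalently, take an ordered binary tree with n leaves, in which every internal vertex has two children. Give the leaves the values a₁,…,a_n, and give each internal vertex the value of f at its children. Then F is the least possible value of the root. By (1.2),

$$\rho(x_0,x_n)\le F\big(\rho(x_0,x_1),\dots,\rho(x_{n-1},x_n)\big).\tag{2.2}$$

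For t > 0 let G_t(n) = F(t,…,t), with n arguments. Thus

$$G_t(1)=t,\qquad G_t(n)=\min_{0<j<n}f\big(G_t(j),G_t(n-j)\big).$$

Put

$$N(t)=\min\{n\ge1:\ G_t(n)>1\}.$$

This number is finite, since G_t(n) ≥ nt. The function N is nonincreasing and equals 1 for t > 1.

**Definition 2.2.** A *gauge of f with constant C* is a continuous, nondecreasing, unbounded function φ: ℝ₊ → ℝ₊ that vanishes only at zero and satisfies

$$\varphi(a)+\varphi(b)\le\varphi(f(a,b)),\tag{2.3}$$

$$\varphi(F(a_1,\dots,a_n))\le C\sum_{i=1}^n\varphi(a_i)\tag{2.4}$$

for all n and all nonnegative arguments.

**Theorem 2.3.** *Every f ∈ ℱ has a gauge with constant 12L − 6. Every gauge φ with constant C satisfies*

$$\varphi(1)/C\le\varphi(t)N(t)\le2\varphi(1),\qquad 0<t\le1.\tag{2.5}$$

The proof is given in section 3. By (2.5), for positive a_n the series Σφ(a_n) and Σ1/N(a_n) converge or diverge together.

Let Δ = {(u,v): u > v ≥ 0}, and let Φ: Δ → (0,+∞) be any function.

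**Definition 2.4.** The function U satisfies the *Φ-Caristi-like condition (Φ-CLC) with constant m* ∈ ℝ ∪ {+∞} if for every x ∈ dom U with γ < U(x) ≤ m there is x′ such that

$$U(x')<U(x),\qquad \rho(x,x')\le\Phi\big(U(x)-\gamma,\ U(x')-\gamma\big).$$

Condition (1.1) corresponds to Φ(u,v) = (u−v)/k(u). For Ψ: Δ → ℝ₊ put V_Ψ(u,u) = 0 and

$$V_\Psi(u,v)=\sup\Big\{\sum_{i=1}^n\Psi(t_{i-1},t_i):\ u=t_0>t_1>\dots>t_n=v\Big\}\in[0,+\infty].$$

**Theorem 2.5.** *Let f ∈ ℱ, let φ be a gauge of f with constant C, and let Φ: Δ → (0,+∞). Consider the condition*

$$\sum_{n=0}^\infty\frac1{N(\Phi(t_n,t_{n+1}))}<\infty\quad\text{whenever } t_0>t_1>\dots>0.\tag{2.6}$$

(i) *If (2.6) holds and U satisfies the Φ-CLC with constant m, then for every x₀ ∈ dom U with U(x₀) ≤ m there is x̄ such that*

$$U(\bar x)=\gamma,\qquad \varphi(\rho(x_0,\bar x))\le C\,V_{\varphi\circ\Phi}(U(x_0)-\gamma,\,0).\tag{2.7}$$

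(ii) *If (2.6) fails, there are a complete symmetric f-quasimetric space and a continuous function U > 0 on it that satisfies the Φ-CLC with γ = 0, m = +∞ and has no minimum.*

(iii) *Let u > 0 and c < V_{φ∘Φ}(u,0). There are a finite symmetric f-quasimetric space, a function U ≥ 0 satisfying the Φ-CLC with γ = 0, m = +∞, and a point x₀ with U(x₀) = u, such that the unique minimizer x̄ satisfies φ(ρ(x₀,x̄)) > c.*

Thus (2.6) is necessary and sufficient, and (2.7) is optimal up to the factor C.

For metric spaces one can take φ(t) = t and C = 1, so the estimate is then exact. Sufficient conditions with level-dependent coefficients in metric spaces appear in [22], and the related change-of-function method for error bounds in [6].

We first prove a lemma by the transfinite iteration familiar from proofs of Caristi's theorem [26].

**Lemma 2.6.** *Let φ be a gauge of f ∈ ℱ with constant C. Let Ψ: Δ → ℝ₊ satisfy ΣΨ(t_n,t_{n+1}) < ∞ for every strictly decreasing positive sequence. Call x′ a successor of x ∈ dom U if*

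$$U(x')<U(x),\qquad \varphi(\rho(x,x'))\le\Psi(U(x)-\gamma,\,U(x')-\gamma).$$

*Then for every x₀ ∈ dom U there is a point x̄ without successors such that U(x̄) ≤ U(x₀) and*

$$\varphi(\rho(x_0,\bar x))\le C\,V_\Psi(U(x_0)-\gamma,\,U(\bar x)-\gamma).$$

*Proof.* We may take γ = 0. Let d(x,y) be the infimum of Σφ(ρ(z_{i−1},z_i)) over all finite chains from x to y. Then d satisfies the ordinary triangle inequality. By (2.2) and (2.4),

$$d\le\varphi\circ\rho\le Cd.\tag{2.8}$$

Hence d and ρ have the same Cauchy sequences and the same limits.

We construct points x_ξ, indexed by countable ordinals, with strictly decreasing values t_ξ = U(x_ξ). Writing c_ν = Ψ(t_ν,t_{ν+1}), we require

$$d(x_\xi,x_\zeta)\le\sum_{\xi\le\nu<\zeta}c_\nu<\infty\qquad(\xi<\zeta).\tag{2.9}$$

If x_ξ has no successor, we stop. Otherwise we take a successor as x_{ξ+1}, which preserves (2.9).

Suppose the points have been constructed below a countable limit ordinal λ. We claim that Σ_{ν<λ} c_ν < ∞. If not, every tail of this sum is infinite, because its proper initial parts are finite. We can then choose finite sets E₁, E₂,… of ordinals below λ, each preceding the next, with Σ_{ν∈E_j} c_ν ≥ 1. The ordinals ν and ν+1, for ν ∈ ⋃E_j, can be listed as an increasing sequence, and each such pair is adjacent in the list. The corresponding values of U form a strictly decreasing positive sequence whose Ψ-series diverges. This contradiction proves the claim.

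Choose ξ_n ↑ λ. By (2.9), {x_{ξ_n}} is Cauchy; let x_λ be a limit. Lower semicontinuity gives U(x_λ) < t_ξ for all ξ < λ. Letting n → ∞ in

$$d(x_\xi,x_\lambda)\le d(x_\xi,x_{\xi_n})+d(x_{\xi_n},x_\lambda)$$

gives (2.9) for ζ = λ.

A strictly decreasing transfinite sequence of reals is countable. So the construction stops at some x̄ = x_ζ. Each finite part of Σ_{ν<ζ} c_ν is part of one of the sums defining V_Ψ(t₀,t_ζ). The estimate now follows from (2.8) and (2.9). ∎

*Proof of Theorem 2.5.* (i) By (2.5) and (2.6), Lemma 2.6 applies to Ψ = φ∘Φ. The resulting point satisfies U(x̄) ≤ m. If U(x̄) > γ, the Φ-CLC would give it a successor. Hence U(x̄) = γ.

(ii) Put ψ(s) = min{r ≥ 0: φ(r) ≥ s}. This function is nondecreasing and vanishes only at zero. Also φ(ψ(s)) = s and ψ(φ(r)) ≤ r. By (2.3),

$$\varphi\big(f(\psi(s),\psi(s'))\big)\ge s+s',\qquad\text{so}\qquad\psi(s+s')\le f(\psi(s),\psi(s')).$$

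Therefore ρ(y,z) = ψ(|y−z|) is a symmetric f-quasimetric on ℝ, with the usual Cauchy sequences and limits.

Take a sequence {t_n} violating (2.6), and set

$$y_0=0,\qquad y_{n+1}=y_n+\varphi(\Phi(t_n,t_{n+1})),\qquad U(y_n)=t_n.$$

By (2.5), y_n → +∞. Thus X = {y_n} is complete and discrete, and U is continuous on it. Since ρ(y_n,y_{n+1}) ≤ Φ(t_n,t_{n+1}), the Φ-CLC holds. Clearly U has no minimum.

(iii) Apply the same construction to a finite sequence u = t₀ > … > t_n = 0 for which the sum defining V_{φ∘Φ} exceeds c. The only minimizer is y_n, and φ(ρ(y₀,y_n)) = y_n > c. ∎

Below, we say that a descent condition *guarantees a minimum for f* if every U satisfying it with m = +∞, on every complete f-quasimetric space, attains its minimum.

## 3. Existence of a gauge

In the next two lemmas f ∈ ℱ and t > 0 are fixed. Write G = G_t and

$$M(r)=M_t(r)=\min\{n\ge1:\ G(n)>r\},\qquad r\ge0.$$

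Thus N(t) = M_t(1).

**Lemma 3.1.** *The function G is strictly increasing, and*

$$G(n+2l)\ge G(n)+G(l)\qquad(n,l\ge1).\tag{3.1}$$

*Moreover, for a, b ≥ 0,*

$$M(a+b)\le M(a)+2M(b),\qquad M(a)+M(b)-1\le M(f(a,b)).\tag{3.2}$$

*Proof.* Take a tree realizing G(n′), and a vertex other than the root. Let S be the subtree at this vertex, and let j be its number of leaves. Delete S, and put the sibling subtree in the place of the parent.

Since f(a,b) ≥ a + b, the value at that place drops by at least the value of S. By (F1), the value at each ancestor drops by at least as much. Hence

$$G(n')\ge G(n'-j)+G(j).$$

Taking S to be a leaf proves strict monotonicity.

Now let n′ = n + 2l. Starting at the root, move repeatedly to a child that has at least half of the leaves of the current vertex. Stop at the first vertex with j ≤ 2l leaves. This vertex is not the root, and j > l. The last inequality and monotonicity give (3.1).

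By (3.1), G(M(a) + 2M(b)) > a + b. This is the first inequality in (3.2).

For the second, put i = M(a) − 1 and j = M(b) − 1. If i, j ≥ 1, then G(i+j) ≤ f(G(i),G(j)) ≤ f(a,b), so M(f(a,b)) ≥ i + j + 1. If i = 0 or j = 0, use f(a,b) ≥ max{a,b}. ∎

The next lemma compares an arbitrary chain with a chain of equal steps. As in Frink's argument [14], the chain is cut in two and the end steps carry half weight. Here, however, the cut is dictated by an optimal tree and may be arbitrarily unbalanced.

**Lemma 3.2.** *Let n ≥ 2, a₁,…,a_n ≥ 0, and w_i = 3M(La_i). Then*

$$F(a_1,\dots,a_n)\le G(W),\qquad W=\sum_{i=1}^{n-1}(w_i+w_{i+1}).$$

*Proof.* We use induction on n; the argument also covers the initial case n = 2. Set s₁ = 0 and s_{i+1} = s_i + w_i + w_{i+1}, so that s_n = W. Choose positive integers A, B with

$$A+B=W,\qquad G(W)=f(G(A),G(B)).$$

Choose j ∈ {1,…,n−1} with s_j ≤ A ≤ s_{j+1}. Put

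$$P=F(a_1,\dots,a_j),\qquad Q=F(a_{j+1},\dots,a_n).$$

It suffices to prove f(P,Q) ≤ G(W). This is clear if P ≤ G(A) and Q ≤ G(B).

Suppose Q > G(B). If j ≤ n − 2, the induction hypothesis would give Q ≤ G(W − s_{j+1}) ≤ G(B). So j = n − 1 and Q = a_n. From G(B) < a_n ≤ La_n we get B < M(La_n).

Put l = s_{n−1} + w_{n−1}. Then P ≤ G(l). For n ≥ 3 this follows from the induction hypothesis, and for n = 2 from a₁ < G(M(La₁)) ≤ G(w₁). Furthermore,

$$A=l+w_n-B\ge l+2M(La_n).$$

By (3.1),

$$G(A)\ge G(l)+G(M(La_n))\ge P+LQ.$$

Now (F2) gives

$$f(P,Q)\le f(P+LQ,0)\le f(G(A),G(B))=G(W).$$

The case P > G(A) is the mirror image and uses the second inequality in (F2). ∎

*Proof of Theorem 2.3.* Iterating the first inequality in (3.2), we get M(jr) ≤ (2j−1)M(r) for positive integers j. Lemma 3.2 and the strict monotonicity of G then give

$$M(F(a_1,\dots,a_n))\le W+1\le6\sum_iM(La_i)\le(12L-6)\sum_iM(a_i).\tag{3.3}$$

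The inequality between the outer terms also holds for n = 1.

Consider the nondecreasing functions φ_t = M_t/M_t(1). For every positive integer j,

$$\frac1{2j-1}\le\varphi_t(r)\le2j-1\qquad(1/j\le r\le j).$$

By Helly's selection theorem, φ_t converges pointwise on ℝ₊ along some sequence t → 0. The limit φ is nondecreasing, finite, and positive on (0,+∞).

By (F0), G_t(n) → 0 as t → 0 for each fixed n. Hence M_t(1) → ∞. Since M_t(0) = 1, we have φ(0) = 0. Dividing (3.2) and (3.3) by M_t(1) and passing to the limit, we obtain (2.3), then (2.4) with C = 12L − 6, and also

$$\varphi(a+b)\le\varphi(a)+2\varphi(b).\tag{3.4}$$

The inequality 2φ(a) ≤ φ(f(a,a)) shows that φ is unbounded. Letting a → 0 in it gives φ(0+) = 0. By (3.4), φ is continuous. Thus φ is a gauge.

Finally, let φ be any gauge with constant C, and let 0 < t ≤ 1. Put n = N(t) ≥ 2. Iterating (2.3) along an optimal tree and using (2.4), we get

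$$(n-1)\varphi(t)\le\varphi(G_t(n-1))\le\varphi(1)\le\varphi(G_t(n))\le Cn\varphi(t).$$

This proves (2.5). ∎

## 4. Caristi-like condition in (q₁,q₂)-quasimetric spaces

Let f(a,b) = q₁a + q₂b with q₁, q₂ ≥ 1. If min{q₁,q₂} = 1, put p = 1. Otherwise define κ > 0 and p by

$$q_1^{-\kappa}+q_2^{-\kappa}=1,\qquad p=\frac{\kappa}{1+\kappa}.\tag{4.1}$$

**Proposition 4.1.** *The function t^p is a gauge of f with constant (q₁q₂)^p. In particular, every chain in a (q₁,q₂)-quasimetric space satisfies*

$$\rho(x_0,x_n)\le q_1q_2\Big(\sum_{i=1}^n\rho(x_{i-1},x_i)^p\Big)^{1/p}.\tag{4.2}$$

The proof adapts the interval method for alphabetic codes [15, 1] to exponential costs, which were considered in [9].

*Proof.* If q₁ = 1, bracketing from the left gives F(a₁,…,a_n) ≤ q₂Σa_i, and (2.3) is obvious. The case q₂ = 1 is symmetric.

Let q₁, q₂ > 1. Put α = q₁^{−κ} and β = q₂^{−κ}, so α + β = 1. Since p/(1−p) = κ, Hölder's inequality gives

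$$a^p+b^p\le(q_1a+q_2b)^p(\alpha+\beta)^{1-p}.$$

This is (2.3).

Define *cells* recursively. The interval [0,1] is a cell, and each cell is divided into a left and a right closed cell, of relative lengths α and β. We claim that every nondegenerate closed interval I ⊂ [0,1] contains a cell of length at least αβ|I|.

Let J be the smallest cell containing I. Its division point c is interior to I, so I = [c−y, c+z] with 0 < y ≤ α|J| and 0 < z ≤ β|J|. The cells in J with right endpoint c have lengths αβ^j|J|, j ≥ 0. One of these lengths lies in [βy, y]. Likewise, some cell with left endpoint c has length in [αz, z]. Both cells lie in I, and

$$\max\{\beta y,\alpha z\}\ge\alpha\cdot\beta y+\beta\cdot\alpha z=\alpha\beta|I|.$$

The claim is proved.

To prove (2.4), we may assume by continuity and homogeneity that all a_i > 0 and Σa_i^p = 1. Divide [0,1] into consecutive intervals of lengths a_i^p. In the i-th interval choose a cell J_i with |J_i| ≥ αβa_i^p.

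The cells form an infinite binary tree. Keep only the paths from the root to J₁,…,J_n, and suppress the vertices with one child. We obtain an ordered binary tree with n leaves. A cell J reached by l left moves and r right moves satisfies |J|^{−1/κ} = q₁^l q₂^r. So the coefficient of a_i in the value of our tree is at most |J_i|^{−1/κ}. Since 1 − p/κ = p,

$$F(a_1,\dots,a_n)\le\sum_ia_i(\alpha\beta a_i^p)^{-1/\kappa}=q_1q_2\sum_ia_i^p=q_1q_2.\qquad∎$$

**Theorem 4.2.** *Let k: (0,+∞) → (0,+∞) be nondecreasing, θ > 0 and σ = p/θ. Consider the condition that for every x ∈ dom U with γ < U(x) ≤ m there is x′ ≠ x such that*

$$U(x')+k(U(x)-\gamma)\,\rho(x,x')^{\theta}\le U(x).\tag{4.3}$$

*It guarantees a minimum for f(a,b) = q₁a + q₂b if and only if*

$$\theta\le p\qquad\text{and}\qquad\int_0^1\frac{\tau^{\sigma-1}}{k(\tau)^{\sigma}}\,d\tau<\infty.\tag{4.4}$$

*If (4.3) and (4.4) hold, then for every x₀ ∈ dom U with U(x₀) ≤ m there is x̄ with U(x̄) = γ and*

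$$\rho(x_0,\bar x)\le q_1q_2\Big(\sigma\int_0^{U(x_0)-\gamma}\frac{\tau^{\sigma-1}}{k(\tau)^{\sigma}}\,d\tau\Big)^{1/p}.\tag{4.5}$$

*For every θ ≤ p, the factor q₁q₂ cannot be decreased in the class of all complete (q₁,q₂)-quasimetric spaces, already for k ≡ 1.*

*Proof.* Condition (4.3) is the Φ-CLC with Φ(u,v) = ((u−v)/k(u))^{1/θ}. We apply Theorem 2.5 with φ(t) = t^p.

If (4.4) holds, then σ ≥ 1 and

$$\Phi(u,v)^p=\frac{(u-v)^\sigma}{k(u)^\sigma}\le\frac{u^\sigma-v^\sigma}{k(u)^\sigma}\le\sigma\int_v^u\frac{\tau^{\sigma-1}}{k(\tau)^\sigma}\,d\tau .$$

This gives (2.6), and (2.7) gives (4.5).

If θ > p, take t_n = Σ_{j>n} j^{−1/σ}. Then Φ(t_n,t_{n+1})^p ≥ k(t₀)^{−σ}/(n+1), so (2.6) fails. If the integral in (4.4) diverges, take t_n = 2^{−n}. Then (2.6) fails because

$$\int_{t_n}^{2t_n}\frac{\tau^{\sigma-1}}{k(\tau)^\sigma}\,d\tau\le4^\sigma\ln2\cdot\Phi(t_n,t_{n+1})^p .$$

For sharpness, let X = {x₀,x₁,x₂,x₃} and (a₁,a₂,a₃) = (δ,1,δ) with δ > 0. For i < j put

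$$\rho(x_i,x_j)=F(a_{i+1},\dots,a_j),\qquad\rho(x_j,x_i)=R,$$

where R exceeds all these values of F. For a triple with increasing indices, (1.2) follows from the definition of F. For any other triple of distinct points, its right-hand side is at least R. So X is a complete (q₁,q₂)-quasimetric space.

The function U(x_i) = Σ_{j>i} a_j^θ satisfies (4.3) with k ≡ 1 and γ = 0. Its only minimizer is x₃. In both bracketings of three terms the middle term has coefficient q₁q₂, so ρ(x₀,x₃) ≥ q₁q₂. The right-hand side of (4.5) equals q₁q₂(1+2δ^θ)^{1/θ}, which tends to q₁q₂ as δ → 0. ∎

For θ = p, condition (4.4) means that k ∈ 𝒦, and (4.5) becomes

$$\rho(x_0,\bar x)\le q_1q_2\,D_k(U(x_0)-\gamma)^{1/p}.$$

For q₁ = q₂ = 1 and a symmetric ρ, this is Theorem 1.1.

Let us compare p with the exponent given by Frink's method. That method uses only ρ(x,z) ≤ (q₁+q₂) max{ρ(x,y), ρ(y,z)} and yields p₀ = 1/log₂(q₁+q₂). For q₁ = q₂ we have p = p₀, the exponent of [19]. For q₁ ≠ q₂, inequality (2.3) is strict at a = b = 1, so p > p₀. For example, q₁ = 3/2 and q₂ = 3 give p = 1/2, whereas p₀ ≈ 0.46. Chain estimates for symmetric (q,q)-quasimetrics are also studied in [23].

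## 5. Criteria for a Caristi-like condition to guarantee a minimum

Kirk asked whether the distance in Caristi's theorem can be replaced by a higher power of it. For this question and its variants in metric spaces, see [7, 18]. The following proposition answers the corresponding question on minima for every f ∈ ℱ.

**Proposition 5.1.** *Let f ∈ ℱ and k ∈ 𝒦, and let η be an increasing homeomorphism of ℝ₊. Condition (1.1), with η(ρ(x,x′)) in place of ρ(x,x′), guarantees a minimum for f if and only if*

$$\liminf_{t\to0+}\eta(t)N(t)>0.\tag{5.1}$$

*Proof.* Here Φ(u,v) = η^{−1}((u−v)/k(u)). For every strictly decreasing positive sequence,

$$\sum_n\eta(\Phi(t_n,t_{n+1}))\le D_k(t_0)<\infty.$$

In particular, Φ(t_n,t_{n+1}) → 0. So (5.1) implies (2.6).

If (5.1) fails, choose r_j > 0 with η(r_j)N(r_j) ≤ 2^{−j}. Form a sequence {a_n} by repeating each r_j exactly N(r_j) times. Then Ση(a_n) < ∞ and Σ1/N(a_n) = ∞. Put t_n = k(1)Σ_{i≥n} η(a_i). Once t_n ≤ 1, we have Φ(t_n,t_{n+1}) ≥ a_n. Hence (2.6) fails. ∎

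We now find how much error in the triangle inequality the original condition (1.1) can tolerate.

**Theorem 5.2.** *Let f have the form (2.1), and let k ∈ 𝒦. Condition (1.1) guarantees a minimum for f if and only if*

$$\int_0^1\frac{\omega(s)}{s^2}\,ds<\infty.\tag{5.2}$$

This is a small-scale counterpart of the de Bruijn–Erdős condition for nearly subadditive sequences [12].

*Proof.* By Proposition 5.1, it suffices to show that (5.2) is equivalent to lim inf_{t→0+} tN(t) > 0.

Assume (5.2), and put I = ∫₀⁴ ω(s)s^{−2} ds. For t ≤ 1 set

$$r_0=t,\qquad r_{j+1}=2r_j+\omega(2r_j).$$

Then G_t(2^j) ≤ r_j. Let J be the first index with r_J > 1, so that N(t) > 2^{J−1}. The intervals (2r_j, 4r_j), j < J, are disjoint and lie in (0,4). Moreover,

$$\frac{\omega(2r_j)}{2r_j}\le2\int_{2r_j}^{4r_j}\frac{\omega(s)}{s^2}\,ds.$$

Therefore

$$1<r_J=2^Jt\prod_{j<J}\Big(1+\frac{\omega(2r_j)}{2r_j}\Big)\le2^Jt\,e^{2I},$$

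and tN(t) > e^{−2I}/2.

Conversely, suppose the lower limit is positive. There is c > 0 such that, for all small t, the number n = N(t) − 1 satisfies n ≥ 2 and nt ≥ c. Take a tree realizing G_t(n). List its internal vertices so that their numbers of leaves satisfy l₁ ≥ … ≥ l_{n−1}.

An ancestor precedes its descendants in this list. So deleting the first j − 1 vertices leaves j subtrees. For j ≤ n − 1, one of them has at least n/j > 1 leaves, and hence l_j ≥ n/j.

The value of the root is nt plus the sum of the ω-terms at the internal vertices. The term at the j-th vertex is at least ω(tl_j). Consequently,

$$1\ge G_t(n)\ge\sum_{j=1}^{n-1}\omega(nt/j)\ge\int_1^n\omega(nt/y)\,dy=nt\int_t^{nt}\frac{\omega(s)}{s^2}\,ds\ge c\int_t^c\frac{\omega(s)}{s^2}\,ds .$$

Letting t → 0 gives (5.2). ∎

For instance, if ω(s) = s/ln^μ(1/s) near zero, then (1.1) guarantees a minimum exactly when μ > 1. The next example shows that powers of the distance do not always suffice.

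*Example 5.3.* Let ω(s) = √s in (2.1), and let t < 1. In the notation of the last proof, r_{j+1} ≤ 4√r_j for j < J. Hence 1 < r_J ≤ 16t^{2^{−J}}, which gives

$$N(t)>\tfrac18\log_2(1/t).$$

On the other hand, a tree with n leaves has a leaf of depth at least log₂n. Since f(a,b) ≥ √max{a,b}, we get G_t(n) ≥ t^{1/n}. By (3.2),

$$N(t)\le3M_t(1/2)\le3\big(\log_2(1/t)+1\big).$$

So (5.1) holds exactly when lim inf_{t→0+} η(t) ln(1/t) > 0. No power η(t) = t^θ, θ > 0, has this property. ∎

## 6. Generalizations of the Bishop–Phelps and Ekeland variational principles

Lemma 2.6 also extends the generalized Bishop–Phelps principle [5, Theorem 5.1].

**Theorem 6.1.** *Let f ∈ ℱ, let φ be a gauge of f with constant C, and let k ∈ 𝒦. For every x₀ ∈ dom U there is x̄ such that U(x̄) ≤ U(x₀),*

$$\varphi(\rho(x_0,\bar x))\le C\int_{U(\bar x)-\gamma}^{U(x_0)-\gamma}\frac{d\tau}{k(\tau)},$$

*and either U(x̄) = γ or*

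$$U(x)+k(U(\bar x)-\gamma)\,\varphi(\rho(\bar x,x))>U(\bar x)\qquad\forall\,x\ne\bar x.$$

*Proof.* Take Ψ(u,v) = (u−v)/k(u). Since Ψ(u,v) ≤ D_k(u) − D_k(v), Lemma 2.6 applies, and V_Ψ(u,v) ≤ D_k(u) − D_k(v). If U(x̄) > γ, a point x ≠ x̄ violating the last inequality of the theorem would be a successor of x̄. ∎

**Corollary 6.2.** *Let X be a complete (q₁,q₂)-quasimetric space, and let p be as in section 4. Let ε, λ > 0 and U(x₀) ≤ γ + ε. Then there is x̄ with U(x̄) ≤ U(x₀), ρ(x₀,x̄) ≤ λ, and*

$$U(x)+\varepsilon\Big(\frac{q_1q_2\,\rho(\bar x,x)}{\lambda}\Big)^p>U(\bar x)\qquad\forall\,x\ne\bar x.$$

*Proof.* Apply Theorem 6.1 and Proposition 4.1 with k ≡ ε(q₁q₂/λ)^p. If U(x̄) = γ, the strict inequality is automatic. ∎

For metric spaces this is Ekeland's principle [16]. The version for symmetric (q,q)-quasimetrics in [8] assumes a continuous distance and uses an infinite series as the perturbation. Corollary 6.2 needs neither continuity nor symmetry, and its perturbation is a single term. The exponent p cannot be increased. Indeed, for θ > p and any constant k > 0, Theorem 4.2 gives a function without a minimum that satisfies (4.3) at every point.

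## References

[1] D. Altenkamp and K. Mehlhorn, *Codes: unequal probabilities, unequal letter costs*, J. ACM, 27 (1980), pp. 412–427.

[2] A. V. Arutyunov, *Caristi's condition and existence of a minimum of a lower bounded function in a metric space. Applications to the theory of coincidence points*, Proc. Steklov Inst. Math., 291 (2015), pp. 24–37.

[3] A. V. Arutyunov and A. V. Greshnov, *(q₁,q₂)-quasimetric spaces. Covering mappings and coincidence points*, Izv. Math., 82 (2018), pp. 245–272.

[4] A. V. Arutyunov, A. V. Greshnov, L. V. Lokutsievskii, and K. V. Storozhuk, *Topological and geometrical properties of spaces with symmetric and nonsymmetric f-quasimetrics*, Topology Appl., 221 (2017), pp. 178–194.

[5] A. V. Arutyunov and S. E. Zhukovskiy, *Variational principles in analysis and existence of minimizers for functions on metric spaces*, SIAM J. Optim., 29 (2019), pp. 994–1016.

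[6] D. Azé and J.-N. Corvellec, *Nonlinear error bounds via a change of function*, J. Optim. Theory Appl., 172 (2017), pp. 9–32.

[7] J. S. Bae and S. Park, *Remarks on the Caristi–Kirk fixed point theorem*, Bull. Korean Math. Soc., 19 (1983), pp. 57–60.

[8] M. Bota, A. Molnár, and C. Varga, *On Ekeland's variational principle in b-metric spaces*, Fixed Point Theory, 12 (2011), pp. 21–28.

[9] L. L. Campbell, *A coding theorem and Rényi's entropy*, Inform. Control, 8 (1965), pp. 423–429.

[10] J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc., 215 (1976), pp. 241–251.

[11] S. Cobzaş, *Ekeland, Takahashi and Caristi principles in quasi-pseudometric spaces*, arXiv:1902.09743, 2019.

[12] N. G. de Bruijn and P. Erdős, *Some linear and some quadratic recursion formulas. II*, Indag. Math., 14 (1952), pp. 152–163.

[13] N. V. Dung and V. T. L. Hang, *On relaxations of contraction constants and Caristi's theorem in b-metric spaces*, J. Fixed Point Theory Appl., 18 (2016), pp. 267–284.

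[14] A. H. Frink, *Distance functions and the metrization problem*, Bull. Amer. Math. Soc., 43 (1937), pp. 133–142.

[15] E. N. Gilbert and E. F. Moore, *Variable-length binary encodings*, Bell System Tech. J., 38 (1959), pp. 933–967.

[16] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[17] F. Kamalov, *Perturbed, suprametric, and interpolative contractions are metric contractions*, arXiv:2611.26470, 2026.

[18] M. A. Khamsi, *Remarks on Caristi's fixed point theorem*, Nonlinear Anal., 71 (2009), pp. 227–231.

[19] M. Paluszyński and K. Stempak, *On quasi-metric and metric spaces*, Proc. Amer. Math. Soc., 137 (2009), pp. 4307–4312.

[20] R. Sengupta, *Ekeland variational principle for quasimetric spaces*, Russian Univ. Rep. Math., 28 (2023), no. 143, pp. 268–276.

[21] R. Sengupta and S. E. Zhukovskiy, *Minima of functions on (q₁,q₂)-quasimetric spaces*, Eurasian Math. J., 10 (2019), no. 2, pp. 84–92.

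[22] T. Suzuki, *Generalized Caristi's fixed point theorems by Bae and others*, J. Math. Anal. Appl., 302 (2005), pp. 502–508.

[23] T. Suzuki, *Basic inequality on a b-metric space and its applications*, J. Inequal. Appl., 2017, article 256.

[24] T. Suzuki, *Characterization of Σ-semicompleteness via Caristi's fixed point theorem in semimetric spaces*, J. Funct. Spaces, 2018.

[25] W. Takahashi, *Minimization theorems and fixed point theorems*, RIMS Kôkyûroku, 829 (1993), pp. 175–191.

[26] C. S. Wong, *On a fixed point theorem of contractive type*, Proc. Amer. Math. Soc., 57 (1976), pp. 283–284.
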